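\documentclass[aip,jmp]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ave}[1]{\left\langle #1\right\rangle_{\mathcal S}}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\rl}{\rho^{(\ell)}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof that bisection decoding achieves the Holevo bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rosati and Giovannetti showed that, at every rate below the Holevo
information, one of $N$ codewords can be reliably identified with
$\log_2N$ adaptive ``yes-no'' measurements. We give a short proof, for
finite ensembles of finite-dimensional states, which uses only the law of
large numbers, inclusions of subspaces and a dimension count. The receiver
runs a binary search along an increasing chain of subspaces, so all his
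tests commute and no disturbance has to be estimated. We also derive those
authors' sufficient condition for arbitrary tests from a scalar convexity
inequality, relaxing the required error per step from $o(n^{-2})$ to
$o(n^{-1})$ at block length $n$, and we verify it for their three decoders
with a single criterion.
\end{abstract}

\maketitle

\section{Introduction}

The Holevo information~\cite{holevo1} of an ensemble of quantum states
limits the rate at which the ensemble can carry classical messages, and
long codewords allow one to approach this limit~\cite{holevo2,sw}. The
first proofs decode in one step with the \emph{Pretty Good Measurement}
(PGM). Sequential decoders~\cite{glm,sen} use ``yes-no'' questions instead,
but ask one for each of the $N$ codewords. Rosati and
Giovannetti~\cite{rg} proved that $\log_2N$ questions suffice, each halving
the list of candidates. They first establish a sufficient condition on the
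individual tests (their Theorem~1) by means of four lemmas on the trace
distance. They then check it for three families of tests (their Lemmas
6--8), calling also on the Hayashi--Nagaoka inequality~\cite{hn} and on
Sen's non-commutative union bound~\cite{sen}.

The literature offers other routes to the existence of a bisection decoder.
Any measurement can be split into nested binary ones~\cite{ao,rdmg}, so one
may start from Cheng's brief analysis of the PGM~\cite{cheng}. The work then
lies in a trace inequality for inverse square roots of operators (see also
Ref.~\onlinecite{wilde}), in a hypothesis-testing bound, and in the
splitting. One may also start from a projective decoder, whose outcome can
be read one bit at a time. Such decoders were obtained by successive
orthogonalization of typical subspaces by Winter (Remark~11 of
Ref.~\onlinecite{winter}) and by Farkas~\cite{farkas}. These two works are
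the closest to ours, and both the orthogonalization and the dimension count
used below come from them. Each needs a further lemma to bound the damage
done by orthogonalizing. Winter applies the gentle measurement lemma inside
a maximal code argument. Farkas, who uses random codes, first projects on
the typical subspace of the average state, and then combines an estimate
for each eigenvector with Jensen's inequality.

Our main observation is that no such lemma is needed. Let $P_\ell$ project
on the typical subspace of codeword $\ell$, and let $\Pi_{<t}$ project on
the span of these subspaces for $\ell<t$. A binary search with the
commuting tests $\Pi_{<t}$ assigns to $\ell$ a POVM element $F_\ell$ with
\begin{equation}\label{key}
F_\ell\;\geq\;\Pi_{<\ell+1}-\Pi_{<\ell}\;\geq\;P_\ell-\Pi_{<\ell},
\end{equation}
and both inequalities are just inclusions of subspaces. The subtracted
projector has small rank and is independent of codeword $\ell$, so it
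contributes little on average. This proves the attainability of the Holevo
bound (Theorem~\ref{thm:main}).

To recover the results of Ref.~\onlinecite{rg} in full we also treat tests
which are neither projective nor commuting (Theorem~\ref{thm:suff}). The
right tool for them is Gao's quantum union bound~\cite{gao}. It has several
proofs~\cite{kmw,ov,cl}, the shortest known to us being the fidelity
argument of O'Donnell and Venkateswaran~\cite{ov}, whose one-step lemma
already allows non-projective operators. Sen's induction on the Euclidean
distance from the initial vector $\psi$ is more elementary, but gives a
quadratically weaker bound~\cite{sen,anshu}. We show that his induction
yields Gao's bound if distances are measured from $2\psi$. Finally, we
handle the three families of Ref.~\onlinecite{rg} together, by examining
them only on vectors orthogonal to the typical subspaces of all the wrong
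codewords (Theorem~\ref{thm:three}).

Section~\ref{sec:problem} fixes the notation, for finite ensembles in
finite dimension. Section~\ref{sec:tools} proves three lemmas, one for each
theorem. Section~\ref{sec:bis} describes the protocol and proves the
theorems, and Sec.~\ref{sec:con} concludes. The proof of attainability is
contained in Secs.~\ref{sec:typ} and~\ref{sec:main}.

\section{The problem: achieving the Holevo bound}\label{sec:problem}

Alice sends letters $j$ of a finite alphabet through a memoryless channel,
and Bob receives states $\rho_j$ on a finite-dimensional space
$\mathcal H$. Given probabilities $p_j$, set
\begin{equation}
\rho=\sum_jp_j\rho_j,\qquad \bar S=\sum_jp_jS(\rho_j),\qquad
\chi=S(\rho)-\bar S,
\end{equation}
where $S$ is the von Neumann entropy in bits. The quantity $\chi$ is the
Holevo information of the ensemble $\mathcal E=\{p_j,\rho_j\}$.

Fix a rate $R>0$ and a length $n$, and put $m=\lfloor nR\rfloor$ and
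$N=2^m$. A random code consists of $N$ strings of $n$ letters, all drawn
independently according to $p_j$. If the string with label
$\ell\in\{0,\dots,N-1\}$ is $(j_1,\dots,j_n)$, the corresponding codeword is
$\rl=\rho_{j_1}\otimes\cdots\otimes\rho_{j_n}$. We write $\ave{\cdots}$ for
the average over codes, so that $\ave{\rl}=\rho^{\otimes n}$.

Bob knows the code, and recovers $\ell$ from $\rl$ with some probability
$p_{succ}(\ell)$. The goal is to show that $\ave{p_{succ}(\ell)}\to1$,
uniformly in $\ell$, whenever $R<\chi$. Some sequence of codes then has
vanishing mean error probability, and optimizing over $\mathcal E$ gives
the Holevo bound of the channel.

\section{Mathematical tools}\label{sec:tools}

\subsection{Typical subspaces}\label{sec:typ}

Fix $\delta>0$. Let $P$ be the spectral projector of $\rho^{\otimes n}$ on
the eigenvalues in $[2^{-n(S(\rho)+\delta)},2^{-n(S(\rho)-\delta)}]$. Let
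$P_\ell$ be the spectral projector of $\rl$ on the eigenvalues in
$[2^{-n(\bar S+\delta)},2^{-n(\bar S-\delta)}]$, and let
$Q_\ell=\id-P_\ell$. From these definitions and $\operatorname{Tr}\rl=1$,
\begin{equation}\label{typ}
\operatorname{rank}P_\ell\leq2^{n(\bar S+\delta)},\qquad
\rho^{\otimes n}\leq(\id-P)\rho^{\otimes n}+2^{-n(S(\rho)-\delta)}\,\id .
\end{equation}
The weights left outside the typical subspaces are
\begin{equation}
\epsilon_1=\tr{(\id-P)\rho^{\otimes n}},\qquad
\epsilon_2=\ave{\tr{Q_\ell\rl}} .
\end{equation}
Each is the probability that the mean of $n$ i.i.d.\ variables differs from
its expectation by more than $\delta$. For $\epsilon_1$ the variable is
$-\log_2q_x$ with probability $q_x$, where $q_x$ are the eigenvalues of
$\rho$. For $\epsilon_2$ it is $-\log_2\lambda^j_y$ with probability
$p_j\lambda^j_y$, where $\lambda^j_y$ are the eigenvalues of $\rho_j$. Both
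weights thus vanish by the law of large numbers. More precisely, the
variables lie in an interval of some finite length $L>0$, and Hoeffding's
inequality~\cite{hoeffding} gives
$\epsilon_1,\epsilon_2\leq2e^{-2n\delta^2/L^2}$. Hence
\begin{equation}\label{eta}
\eta_n:=\epsilon_1+\epsilon_2+2^{-n(\chi-R-2\delta)}
\end{equation}
decays exponentially if $2\delta<\chi-R$. Whenever $R<\chi$ we choose
$\delta$ in this way.

For a set $A$ of labels, let $\Pi_A$ be the projector on the linear span of
the ranges of the $P_{\ell'}$ with $\ell'\in A$. The following count is a
form of Winter's shadow bound~\cite{winter}, applied to a random span as in
Ref.~\onlinecite{farkas}.

\begin{lemma}[Dimension count]\label{lem:count}
If $A$ is a fixed set of labels and $\ell\notin A$, then
\begin{equation}
\ave{\tr{(Q_\ell+\Pi_A)\rl}}\leq\eta_n .
\end{equation}
\end{lemma}

\begin{proof}
The term $Q_\ell$ contributes $\epsilon_2$. The projector $\Pi_A$ is
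independent of $\rl$ and has rank at most $N2^{n(\bar S+\delta)}$. By
Eq.~\eqref{typ},
\[
\ave{\tr{\Pi_A\rl}}=\ave{\tr{\Pi_A\rho^{\otimes n}}}
\leq\epsilon_1+2^{-n(S(\rho)-\delta)}N2^{n(\bar S+\delta)}
\leq\epsilon_1+2^{-n(\chi-R-2\delta)}.\qedhere
\]
\end{proof}

\subsection{Measurement lemmas}\label{sec:meas}

The two lemmas of this subsection are not used in Theorem~\ref{thm:main}.
We call \emph{test} an operator $0\leq T\leq\id$ on
$\mathcal H^{\otimes n}$. A state $\omega$ is represented by a
purification, that is, a unit vector $\psi$ of a larger system with
$\langle\psi,X\psi\rangle=\tr{X\omega}$, where $X$ stands for
$X\otimes\id$.

\begin{lemma}[Union bound]\label{lem:union}
Let $\omega$ be a state, let $T_1,\dots,T_m$ be tests and let
$M_u=\sqrt{T_u}$. Then
\begin{equation}
\tr{M_m\cdots M_1\,\omega\,M_1\cdots M_m}\geq
1-4\sum_{u=1}^m\tr{(\id-T_u)\omega}.
\end{equation}
\end{lemma}

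\begin{proof}
For $0\leq M\leq\id$ and vectors $a,b$, the convexity of $z\mapsto|z|^2$,
applied to each coordinate in an eigenbasis of $M$, gives
\begin{equation}
\|(\id-M)a+Mb\|^2\leq\langle a,(\id-M)a\rangle+\langle b,Mb\rangle
\leq\langle a,(\id-M^2)a\rangle+\|b\|^2 .
\end{equation}
Let $v_0=\psi$ purify $\omega$, and let $v_u=M_uv_{u-1}$. Taking $M=M_u$,
$a=2\psi$ and $b=2\psi-v_{u-1}$ we get
\begin{equation}
\|2\psi-v_u\|^2\leq4\tr{(\id-T_u)\omega}+\|2\psi-v_{u-1}\|^2 .
\end{equation}
Therefore $\|2\psi-v_m\|^2\leq1+4\sum_u\tr{(\id-T_u)\omega}$. The trace to
be bounded is $\|v_m\|^2$, and the parallelogram law gives
$\|v_m\|^2+\|2\psi-v_m\|^2=2+2\|\psi-v_m\|^2\geq2$.
\end{proof}

\begin{lemma}[Criterion for a good test]\label{lem:crit}
Fix $\ell$, and let $T$ be a test depending on the code. Suppose that, for
every code,
\begin{equation}\label{crit}
\langle\phi,T\phi\rangle\geq\|P_\ell\phi\|^2\qquad
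\text{whenever }P_{\ell'}\phi=0\text{ for all }\ell'\neq\ell .
\end{equation}
Then $\ave{\tr{(\id-T)\rl}}\leq5\eta_n$.
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_A$, with $A$ the set of all labels other than $\ell$.
Condition~\eqref{crit} says that $(\id-\Pi)(T-P_\ell)(\id-\Pi)\geq0$, so it
also holds on the purifying space. Let $\psi$ purify $\rl$ and put
$\phi=\psi-\Pi\psi$. Then $\|\sqrt{\id-T}\,\phi\|\leq\|Q_\ell\phi\|$, and
by the triangle inequality
\begin{equation}
\|\sqrt{\id-T}\,\psi\|\leq\|Q_\ell\phi\|+\|\Pi\psi\|
\leq\|Q_\ell\psi\|+2\|\Pi\psi\| .
\end{equation}
Square, use $(x+2y)^2\leq5(x^2+y^2)$, and apply Lemma~\ref{lem:count}.
\end{proof}

\section{The bisection protocol}\label{sec:bis}

\subsection{Description of the protocol}

We recall the scheme of Ref.~\onlinecite{rg}. Write each label in binary as
$k_1\dots k_m$, most significant bit first. Having found
$k_1,\dots,k_{u-1}$, Bob measures a POVM with elements
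$T_{k_1\dots k_{u-1}0}$ and $T_{k_1\dots k_{u-1}1}$, whose outcome is his
value of $k_u$. If these two tests sum to less than $\id$, the remainder is
a failure outcome. The Kraus operator of each outcome is the square root of
its element. A \emph{bisection protocol} is a choice of such POVMs for
every code.

Let $T_{\ell,u}$ denote the test indexed by the first $u$ bits of $\ell$.
Then
\begin{equation}\label{succ}
p_{succ}(\ell)=\tr{F_\ell\,\rl},\qquad
F_\ell=\left|\sqrt{T_{\ell,m}}\cdots\sqrt{T_{\ell,1}}\right|^2,
\end{equation}
where $|X|^2=X^\dagger X$.

\subsection{Attainability of the Holevo bound via nested projections}
\label{sec:main}

Put $\Pi_{<t}=\Pi_{\{0,\dots,t-1\}}$, so that
$0=\Pi_{<0}\leq\Pi_{<1}\leq\dots\leq\Pi_{<N}$. At step $u$, let $t$ be the
label with binary expansion $k_1\dots k_{u-1}10\dots0$. Bob asks whether
the transmitted label is smaller than $t$, using
\begin{equation}\label{nested}
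T_{k_1\dots k_{u-1}0}=\Pi_{<t},\qquad
T_{k_1\dots k_{u-1}1}=\id-\Pi_{<t}.
\end{equation}

\begin{theorem}[Attainability]\label{thm:main}
Let $\mathcal E$ be a finite ensemble in finite dimension and let $R<\chi$.
The bisection protocol~\eqref{nested} satisfies
$\ave{p_{succ}(\ell)}\geq1-\eta_n$ for every $\ell$. Its average error
probability therefore vanishes exponentially in $n$.
\end{theorem}

\begin{proof}
Consider the projector $\Delta=\Pi_{<\ell+1}-\Pi_{<\ell}$. If the $u$-th
bit of $\ell$ is $0$, then $t\geq\ell+1$ and
$T_{\ell,u}\geq\Pi_{<\ell+1}\geq\Delta$. If it is $1$, then $t\leq\ell$ and
$T_{\ell,u}\geq\id-\Pi_{<\ell}\geq\Delta$. Nested projectors commute, so
$F_\ell$ is the projector on the intersection of the ranges of the
$T_{\ell,u}$. Hence $F_\ell\geq\Delta$. Since $\Pi_{<\ell+1}\geq P_\ell$,
this proves Eq.~\eqref{key}, and so
\begin{equation}
\id-F_\ell\leq Q_\ell+\Pi_{<\ell}.
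\end{equation}
Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{A sufficient condition for arbitrary tests}\label{sec:suff}

The next statement contains Theorem~1 of Ref.~\onlinecite{rg}, which
assumes $\epsilon(n)=o(n^{-2})$.

\begin{theorem}[Sufficient condition]\label{thm:suff}
Consider any bisection protocol for the random codes of
Sec.~\ref{sec:problem}, at any rate $R$. Suppose that for all $\ell$ and
$u$ one of the following holds:
\begin{align*}
\text{i)}\quad&\ave{\tr{T_{\ell,u}\,\rl}}\geq1-\epsilon(n);\\
\text{ii)}\quad&\ave{\tr{T_{\ell,u}\,P\rl P}}\geq1-\epsilon(n).
\end{align*}
Then $\ave{p_{succ}(\ell)}\geq1-8nR\,\epsilon(n)$, and $8$ can be replaced
by $4$ if i) holds throughout. In particular $\ave{p_{succ}(\ell)}\to1$ if
$\epsilon(n)=o(n^{-1})$.
\end{theorem}

\begin{proof}
\emph{Part i).} Apply Lemma~\ref{lem:union} to Eq.~\eqref{succ} and average
over codes.

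\emph{Part ii).} Let $\psi$ purify $\rl$ and write $T=T_{\ell,u}$. Put
$x=\|(\id-P)\psi\|$, $y=\|\sqrt{\id-T}\,P\psi\|$ and
$z=\|\sqrt{\id-T}\,\psi\|$. Then
\begin{equation}\label{xyz}
1-\tr{T\rl}=z^2,\qquad 1-\tr{TP\rl P}=x^2+y^2,\qquad |z-y|\leq x .
\end{equation}
Thus $z^2\leq2(x^2+y^2)$, and ii) implies i) with $2\epsilon(n)$ in place
of $\epsilon(n)$.
\end{proof}

The hypothesis $o(n^{-1})$ cannot be weakened to $O(n^{-1})$. Take
$R<\chi$ and multiply both tests in Eq.~\eqref{nested} by $1-1/n$. Then i)
holds with $\epsilon(n)=1/n+\eta_n$, whereas
$p_{succ}(\ell)\leq(1-1/n)^m\to e^{-R}$.

\subsection{Three methods which satisfy the condition}

Let $C_{k_1\dots k_u}$ be the set of labels beginning with $k_1\dots k_u$.
The three protocols of Ref.~\onlinecite{rg} are defined as follows.

\emph{Method 1: orthogonal projections.} With $A=C_{k_1\dots k_{u-1}0}$,
take $T_{k_1\dots k_{u-1}0}=\Pi_A$ and
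$T_{k_1\dots k_{u-1}1}=\id-\Pi_A$.

\emph{Method 2: PGM detections.} With the inverse taken on the support,
take
\begin{equation}
T_{k_1\dots k_u}=\sum_{\ell'\in C_{k_1\dots k_u}}
G^{-1/2}P_{\ell'}G^{-1/2},\qquad
G=\sum_{\ell'\in C_{k_1\dots k_{u-1}}}P_{\ell'}.
\end{equation}
The two tests of a step sum to the projector on the support of $G$.

\emph{Method 3: sequential detections.} With $K_0=\id$ and
$K_{\ell+1}=Q_\ell K_\ell$, take
\begin{equation}
T_{k_1\dots k_u}=\sum_{\ell'\in C_{k_1\dots k_u}}
K_{\ell'}^\dagger P_{\ell'}K_{\ell'} .
\end{equation}
The two tests of a step sum to at most $\id$, because the positive terms
$K_\ell^\dagger P_\ell K_\ell=|K_\ell|^2-|K_{\ell+1}|^2$ telescope.

\begin{theorem}\label{thm:three}
Let $\mathcal E$ be a finite ensemble in finite dimension and let $R<\chi$.
Each of the three methods satisfies condition i) with
$\epsilon(n)=5\eta_n$ and condition ii) with $\epsilon(n)=13\eta_n$. Its
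average error probability is at most $20nR\,\eta_n$, which vanishes
exponentially in $n$.
\end{theorem}

\begin{proof}
We check Eq.~\eqref{crit} for $T=T_{\ell,u}$. Suppose that
$P_{\ell'}\phi=0$ for all $\ell'\neq\ell$.

\emph{Method 1.} If $\ell\in A$, then $T=\Pi_A\geq P_\ell$. Otherwise
$T\phi=(\id-\Pi_A)\phi=\phi$.

\emph{Method 2.} Here $G\phi=P_\ell\phi$ and $G\geq P_\ell$. As in
Ref.~\onlinecite{hn} we use the fact that $X\geq Y\geq0$ implies
$\sqrt X\geq\sqrt Y$~\cite{bhatia}, which gives $G^{1/2}\geq P_\ell$. Hence
\begin{equation}
\|P_\ell\phi\|^2\leq\langle\phi,G^{1/2}\phi\rangle
=\langle P_\ell\phi,G^{-1/2}\phi\rangle
\leq\|P_\ell\phi\|\,\|P_\ell G^{-1/2}\phi\| ,
\end{equation}
and so
$\langle\phi,T\phi\rangle\geq\|P_\ell G^{-1/2}\phi\|^2\geq\|P_\ell\phi\|^2$.

\emph{Method 3.} Here $K_\ell\phi=\phi$, and so
$\langle\phi,T\phi\rangle\geq\|P_\ell K_\ell\phi\|^2=\|P_\ell\phi\|^2$.

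Lemma~\ref{lem:crit} now gives i), and Theorem~\ref{thm:suff} gives the
error bound. For ii), Eq.~\eqref{xyz} yields $x^2+y^2\leq3x^2+2z^2$, whose
average is at most $3\epsilon_1+10\eta_n\leq13\eta_n$.
\end{proof}

This also repairs a step in the analysis of Method 1 in the arXiv text of
Ref.~\onlinecite{rg}, which uses $\Pi_A\leq\sum_{\ell\in A}P_\ell$. That
operator inequality is false in general: for two lines at an angle
$0<\theta<\pi/2$, the sum of the projectors has the eigenvalue
$1-\cos\theta<1$ in the plane they span. The corresponding inequality
between traces is true, and Lemma~\ref{lem:count} needs nothing more.

\section{Conclusions}\label{sec:con}

A binary search along the spans of the typical subspaces attains the Holevo
bound, and its error analysis reduces to the inclusions~\eqref{key} and a
dimension count. It requires no gentle measurement lemma, no
non-commutative union bound and no inequality for the PGM. Two further
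elementary lemmas give the general sufficient condition, with the optimal
order $o(n^{-1})$, and the three decoders of Ref.~\onlinecite{rg}.

Finiteness was needed only for the decay of $\epsilon_1$ and $\epsilon_2$.
The bounds in terms of $\eta_n$ and $\epsilon(n)$ hold equally for
countable alphabets and separable spaces with $S(\rho)<\infty$, the spectral
theorem replacing the eigenbasis in Lemma~\ref{lem:union}. In that setting
the weak law of large numbers gives $\eta_n\to0$, which suffices for the
protocol~\eqref{nested}. The decay is exponential, so that the other three
protocols succeed as well, whenever the two variables of Sec.~\ref{sec:typ}
have finite moment generating functions near the origin, as the Chernoff
argument of Ref.~\onlinecite{rg} requires. As in that work, we have counted
collective measurements, and we make no claim about the number of gates
needed to implement them.

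\end{document}
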